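# Undecidability of integer convexity and of submodular minimization for polynomials on $\mathbf Z^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Favati and Tardella showed that the integer convexity of a quadratic function on $\mathbf Z^n$ can be checked by a finite test. They also showed that a strictly convex quadratic function which is submodular and integrally convex can be minimized in polynomial time over an unbounded rectangle. We determine how far these results extend to polynomials with integer coefficients.

Integer convexity on $\mathbf Z^n$ is decidable up to degree three and undecidable in degree four. For submodular polynomials it is decidable in polynomial time up to degree five and undecidable in degree six. Both negative results hold for strictly convex polynomials in a fixed number of variables.

We then prove that, for some fixed degree and number of variables, no algorithm decides whether a submodular polynomial has a minimum on $\mathbf Z^n$. By contrast, a polynomial known to be both submodular and integrally convex on a discrete rectangle, bounded or not, can be minimized over it, or found unbounded, in time polynomial in the input size and the degree.

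**Key words:** Integer convexity, submodularity, L$^\natural$-convexity, nonlinear integer programming, undecidability.

## 1. Introduction and notations

Integer convexity was introduced by Favati and Tardella [4]. On a bounded rectangle it can be verified by finitely many inequalities, and together with submodularity it allows minimization in polynomial time. On unbounded rectangles, [4] obtains these two conclusions for quadratic functions only (Remark 4.2 and Proposition 5.3 there). We ask what happens in higher degree.

Earlier work on recognition concerns decidable problems. Ordinary convexity of a quartic is NP-hard to recognize [2], but it is decidable by Tarski's theorem [15]. Submodularity of a quartic on $\{0,1\}^n$ is also hard to recognize [6]. A weaker notion of integer convexity for polynomials on bounded boxes is surveyed in [7]. Submodular integrally convex functions are now called L$^\natural$-convex [5,11], and the quadratic ones are described in [12]. In sections 2 and 3 we show that on $\mathbf Z^n$ recognition becomes undecidable, and we find the exact degree at which this happens, with and without submodularity.

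Integer minimization of arbitrary polynomials is unsolvable [9]. The usual reduction squares a Diophantine equation and does not produce a submodular function. Indeed, on bounded rectangles submodular functions can be minimized in pseudopolynomial time, while general polynomials cannot unless P = NP. In section 4 we show that on $\mathbf Z^n$ submodular polynomials nevertheless encode every Diophantine equation.

The closest precedents we know for this are two. Lagarias [8] obtained NP-hardness for linear inequalities in two variables from Diophantine approximation. Adamczewski and Konieczny [1] proved undecidability for generalized polynomials by packing several unknowns into one integer. We also pack the unknowns into one integer. However, [1] multiplies integer parts freely, whereas we can only compare monotone functions of single variables.

Section 5 shows that integer convexity removes this obstacle in every degree. The solution bound proved there is a discrete counterpart of the one of Slot, Steurer and Wiedmer [13]. Their theorem assumes convexity on $\mathbf R^n$, which an integrally convex polynomial need not have.

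We now fix the notation. A *discrete rectangle* $X$ is a product of $n$ nonempty, possibly infinite, intervals of integers. For $x\in\mathbf R^n$ let $N(x)=\{z\in\mathbf Z^n:\|z-x\|_\infty<1\}$. Given $f:X\to\mathbf R$ and $x\in\operatorname{co}X$, let $\bar f(x)$ be the least value of $\sum\alpha_zf(z)$ over all convex combinations $x=\sum\alpha_z z$ of points of $N(x)$. The function $f$ is *integrally convex* if $\bar f$ is convex. It is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y\in X$.

We write $e^i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\Delta_if(x)=f(x+e^i)-f(x)$. Submodularity on $\mathbf Z^n$ is equivalent to $\Delta_i\Delta_jf\le0$ for all $i\ne j$ [16]. It therefore follows from $\partial_i\partial_jf\le0$ on $\mathbf R^n$ for all $i\ne j$. Input polynomials have integer coefficients, written in binary.

We use the following known facts.

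**(A)** [4, Proposition 3.3; see also 10] A function $f$ is integrally convex on $X$ iff
$$\gamma_f(z,z'):=f(z)+f(z')-2\bar f\big((z+z')/2\big)\ge0$$
for all $z,z'\in X$ with $\|z-z'\|_\infty=2$. When $\|z-z'\|_\infty\le1$, the inequality holds by the definition of $\bar f$.

**(B)** [4, Proposition 3.1] If $f$ is integrally convex on $X$ and $f(x)\le f(y)$ for all $y\in X$ with $\|x-y\|_\infty\le1$, then $x$ is a global minimum point.

**(C)** [4, Proposition 5.2; see also 11] An integer-valued submodular integrally convex function can be minimized over a bounded discrete rectangle with a number of evaluations and operations polynomial in $n$ and in the bit lengths of the bounds and of the function values.

**(D)** [5,11] A function $f:\mathbf Z^n\to\mathbf R$ is submodular and integrally convex iff $g(x_0,\dots,x_n)=f(x_1-x_0,\dots,x_n-x_0)$ is submodular on $\mathbf Z^{n+1}$.

**(E)** [9] There are fixed $k$ and $r$ such that no algorithm decides whether given polynomials $q_1,\dots,q_k\in\mathbf Z[y_1,\dots,y_r]$ of degree at most two have a common zero in $\mathbf Z^r$.

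## 2. Recognizing integer convexity

**Lemma 2.1**

A polynomial which is integrally convex on $\mathbf Z^n$ cannot have odd degree $d\ge3$.

Proof:

Choose $z\in\mathbf Z^n$ at which the leading form of $f$ is nonzero. The second difference of $t\mapsto f(tz)$ has odd degree $d-2$, so it is negative at some integer. This contradicts the convexity of $\bar f$. ∎

Hence an integrally convex polynomial of degree at most three has degree at most two. A translation changes such a polynomial by an affine function, so it suffices to check (A) with $z=0$. This is the finite test of [4]. We shall prove that no test exists in degree four.

For a polynomial $f$ define the *margin* of the variable $x_i$ as
$$m_i(f)=\partial_i^2f-\sum_{j\ne i}|\partial_i\partial_jf| .$$
Note that $m_i(f+g)\ge m_i(f)+m_i(g)$. The next lemma uses the directed rounding of Tamura and Tsurumi [14].

**Lemma 2.2**

Let $z,z'\in\mathbf Z^n$ with $\|z-z'\|_\infty=2$, and let $I=\{i:|z_i-z'_i|=2\}$. If $\sum_{i\in I}m_i(f)\ge0$ on $\mathbf R^n$, then $\gamma_f(z,z')\ge0$.

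Proof:

Let $\varepsilon$ agree with $(z'-z)/2$ on $I$ and vanish elsewhere, and put $\eta=z'-z-\varepsilon$. Then $\|\eta\|_\infty=1$, and $\eta$ agrees with $\varepsilon$ on $I$. The points $z+\varepsilon$ and $z+\eta$ lie in $N((z+z')/2)$ and have midpoint $(z+z')/2$. Therefore
$$\gamma_f(z,z')\ge f(z)+f(z')-f(z+\varepsilon)-f(z+\eta)=\int_0^1\!\!\int_0^1\varepsilon^T\nabla^2f(z+\alpha\varepsilon+\beta\eta)\,\eta\;d\alpha\,d\beta .$$
The integrand is at least $\sum_{i\in I}m_i(f)$. ∎

**Proposition 2.3**

For some fixed $n$, no algorithm decides whether a strictly convex polynomial of degree four is integrally convex on $\mathbf Z^n$.

Proof:

Take an instance of (E). After doubling $k$, we may assume that the list $q_1,\dots,q_k$ is closed under change of sign. Then every $y\in\mathbf Z^r$ which is not a common zero has $q_l(y)\ge1$ for some $l$. We construct a quartic which is integrally convex iff there is no common zero.

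*Step 1: the construction.* Consider the variables $u=(t,w_1,\dots,w_k,y_1,\dots,y_r)$ and $v=(a,b,u)$. Let $p=1+k+r$, $\xi_i=2u_i-1$ and $\varphi(x)=(x-1)^4-(x-1)^2$. Define
$$g=2t\sum_lw_lq_l(y),\qquad \Omega=\sum_iu_i(u_i-1),\qquad \Psi=\Omega^2+p\sum_i\xi_i^4,$$
$$\Phi=\varphi(a+b)+\varphi(a+t)+\varphi(b+t)+\sum_l\varphi(a+w_l).$$

We have $\partial_i^2\Omega^2=2\xi_i^2+\|\xi\|_2^2-p$, and $\partial_i\partial_j\Omega^2=2\xi_i\xi_j$ for $i\ne j$. Since $2|\xi_i\xi_j|\le2\xi_i^2+\xi_j^2/2$, every variable of $u$ satisfies
$$m_i(\Psi)\ge\|\xi\|_2^2/2-p .$$
The second derivatives of $g$ have degree at most two, so we can compute an integer $C\ge1$ with $m_i(g)\ge-C(1+\|\xi\|_2^2)$. Since $\varphi''\ge-2$, each term of $\Phi$ has margins at least $-4$. Hence we can compute an integer $M$ for which all margins of
$$G(v)=g+2C\Psi+\Phi+M\|v\|_2^2$$
are at least $4$ everywhere.

Put $\kappa=k+2$ and $\sigma(v)=a+b+t+\sum_lw_l$, a sum of $\kappa+1$ variables. With one more variable $s$, define
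$$f(s,v)=\kappa s^2-2s\,\sigma(v)+G(v).$$
The margin of $s$ in $f$ is $-2$, and every other margin is at least $2$.

By Gershgorin's theorem the eigenvalues of $\nabla^2G$ are at least $4$. So the Hessian form of $f$ in a direction $(s,v)$ is at least
$$2\kappa s^2-4\sqrt{\kappa+1}\,|s|\,\|v\|_2+4\|v\|_2^2 .$$
This is positive for $(s,v)\ne0$ because $\kappa\ge2$. Thus $f$ is strictly convex.

*Step 2: the critical pairs.* By lemma 2.2, condition (A) can fail only for pairs $z=(s-1,v)$, $z'=(s+1,v')$ with $\|v-v'\|_\infty\le1$. For fixed $s$, the function $f-G$ is affine in $v$. Hence for such a pair

(1) $$\gamma_f(z,z')=2\kappa-2\sigma(v'-v)+\gamma_G(v,v').$$

Here $\gamma_G(v,v')\ge0$. So (1) is nonnegative unless each of $a,b,t,w_1,\dots,w_k$ increases by one from $v$ to $v'$. Call such a pair $v,v'$ *critical*. It follows that $f$ is integrally convex iff $\gamma_G(v,v')\ge2$ for every critical pair.

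*Step 3: there is a common zero $y^*$.* Take the critical pair $v=(0,\dots,0,y^*)$, $v'=(1,\dots,1,y^*)$. On $N((v+v')/2)$ the functions $g$ and $\Phi$ vanish, $\Psi$ is constant, and $\|\cdot\|_2^2$ agrees with an affine function. Hence $\gamma_G(v,v')=0$, and $f$ is not integrally convex.

*Step 4: there is no common zero.* Let $v=(a,b,t,w,y)$ and $v'=(a+1,b+1,t+1,w+\mathbf 1,y')$ be a critical pair. For each coordinate $i$ among $a,b,t,w_1,\dots,w_k$ we have
$$\gamma_G(v,v')\ge\delta_i:=G(v)+G(v')-G(v+e^i)-G(v'-e^i).$$
Separable terms, and terms not involving the coordinate $i$, contribute nothing to $\delta_i$. From $\varphi(x)+\varphi(x+2)-2\varphi(x+1)=12x^2$ we obtain
$$\delta_a=12\Big[(a+b)^2+(a+t)^2+\sum_l(a+w_l)^2\Big],\qquad \delta_b=12\big[(a+b)^2+(b+t)^2\big].$$
One of these is at least $12$ unless $a=b=t=0$ and $w=0$.

In that remaining case, switching $w_l$ between $0$ and $1$ leaves $\Psi$ unchanged, and $\Phi$ vanishes at all four points involved. Hence $\delta_{w_l}=2q_l(y')$, which is at least $2$ for some $l$. So $f$ is integrally convex. ∎

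**Remark 2.1**

A failure of integer convexity always occurs in some bounded rectangle, where (A) detects it. For quartics, the distance from the origin to the first failure therefore has no computable bound.

## 3. Submodularity and integer convexity

In this section we use the variables $x_0,\dots,x_n$ of (D). A polynomial $g$ is called *invariant* if $g(x+t\mathbf 1)=g(x)$ for all $t$. Its homogeneous parts are then invariant too. For $i\ne j$ we write $D_{ij}g=-\partial_i\partial_jg$.

Sums of convex functions of single variables and of differences of variables are the standard examples of L$^\natural$-convex functions [11]. In degree two there are no others [12]. We first show that this remains true up to degree five.

**Proposition 3.1**

A polynomial $f$ of degree at most five is submodular and integrally convex on $\mathbf Z^n$ iff

(2) $$f(x)=\sum_i\varphi_i(x_i)+\sum_{i<j}\varphi_{ij}(x_i-x_j),$$

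where the $\varphi_i$ and $\varphi_{ij}$ are polynomials of degree at most four with nonnegative second differences on $\mathbf Z$. This property can be decided in polynomial time.

Proof:

Sufficiency follows from (D), because

(3) $$-\Delta_i\Delta_j\,\varphi(x_i-x_j)=\varphi(t+1)-2\varphi(t)+\varphi(t-1),\qquad t=x_i-x_j .$$

Conversely, let $f$ be submodular and integrally convex. By lemma 2.1 its degree is at most four. Let $g$ be as in (D), and let $G$ be its homogeneous part of degree four, possibly zero. The polynomial $h_{ij}=-\Delta_i\Delta_jg$ is nonnegative on $\mathbf Z^{n+1}$. Hence its quadratic part $D_{ij}G$ is positive semidefinite.

Let $B$ be the symmetric four-linear form with $B(x,x,x,x)=G(x)$. Then $B(\mathbf 1,\cdot,\cdot,\cdot)=0$, and $12B(e^i,e^j,x,x)=-D_{ij}G(x)\le0$ for $i\ne j$. For $i\ne l$ put $c=\mathbf 1-e^i-e^l$. We obtain
$$0=B(e^i,c,e^l,\mathbf 1)=B(e^i,c,e^l,e^l)+B(e^l,c,e^i,e^i)+B(e^i,e^l,c,c).$$
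The three terms are nonpositive, so they all vanish. The first equals $-\frac1{12}\sum_{j\ne i,l}D_{ij}G(e^l)$. Thus $D_{ij}G(e^l)=0$ whenever $i,j,l$ are distinct. Also $D_{ij}G(\mathbf 1)=0$.

The zeros of a positive semidefinite form are a subspace. So $D_{ij}G$ vanishes on the hyperplane $x_i=x_j$ and is a multiple of $(x_i-x_j)^2$. The linear part of $h_{ij}$ must vanish on the same hyperplane, since $h_{ij}$ is nonnegative at its integer points. Therefore

(4) $$h_{ij}(x)=\psi_{ij}(x_i-x_j),\qquad \deg\psi_{ij}\le2,\qquad \psi_{ij}\ge0\ \text{ on }\mathbf Z .$$

For $0\le i<j\le n$ choose a polynomial $\varphi_{ij}$ whose second difference (3) is $\psi_{ij}$. All mixed differences of $g-\sum\varphi_{ij}(x_i-x_j)$ vanish, so this polynomial has the form $\sum\rho_i(x_i)$. Invariance gives $\sum\rho_i'(x_i)=0$, so it is affine. Setting $x_0=0$ gives (2).

To decide the property, check that $\deg f\le4$, compute the $h_{ij}$ and check (4). This only requires testing univariate quadratics for nonnegativity on $\mathbf Z$. ∎

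**Example 3.1**

Consider the symmetric invariant form
$$T(a,b,c)=(a-b)^2(a-c)^2(b-c)^2+(a-b)^6+(a-c)^6+(b-c)^6 .$$
With $\delta=a-b$ and $\pi=(a-c)(b-c)$, differentiation gives

(5) $$-\partial_a\partial_bT=2\pi^2-8\delta^2\pi+30\delta^4=2(\pi-2\delta^2)^2+22\delta^4 .$$

This is positive unless $a=b=c$. By symmetry and (D), the sextic $T(0,x_1,x_2)$ is submodular and integrally convex. It is not a sum of the type (2), of any degree, since (5) is not a function of $\delta$ alone.

The form $T$ allows us to prescribe one mixed difference of a sextic and still control the signs of all the others.

**Lemma 3.2**

Let $n\ge3$, and let $H$ be an invariant rational polynomial of degree four. Suppose that its leading form $H_4$ is nonnegative and satisfies

(6) $$\partial_jH_4(e^0)>0,\qquad\partial_jH_4(e^1)>0,\qquad j=2,\dots,n .$$

Then one can compute an invariant rational polynomial $g$ of degree six such that:

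(i) $-\Delta_0\Delta_1g=H$;

(ii) $D_{ij}g\ge0$ on $\mathbf R^{n+1}$ for every pair $\{i,j\}\ne\{0,1\}$;

(iii) at every point, $\nabla^2g$ is positive definite on $E=\mathbf 1^\perp$.

Proof:

Write $H$ in the variables $x_j-x_2$, $j\ne2$, and take antidifferences in $x_0-x_2$ and $x_1-x_2$. This gives an invariant sextic $g_0$ satisfying (i). Its leading form $G_0$ has $D_{01}G_0=H_4$. By Euler's identity, for $j\ge2$,

(7) $$4D_{0j}G_0(e^1)=\partial_1D_{0j}G_0(e^1)=\partial_jH_4(e^1)>0 .$$

In the same way $D_{1j}G_0(e^0)>0$.

Let $S$ be the sum of $T(x_i,x_j,x_l)$ over all three-element sets of indices which do not contain both $0$ and $1$. Then $\Delta_0\Delta_1S=D_{01}S=0$. By (5), every $D_{ij}S$ is nonnegative, and for distinct $i,j\ge2$:

- $D_{ij}S$ vanishes only on the multiples of $\mathbf 1$;
- $D_{0j}S$ vanishes only on the span of $\mathbf 1$ and $e^1$;
- $D_{1j}S$ vanishes only on the span of $\mathbf 1$ and $e^0$.

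Let $\{i,j\}\ne\{0,1\}$. By (7) and its analogue, $D_{ij}G_0$ is positive at every zero of $D_{ij}S$ on the unit sphere of $E$. By compactness, for a large integer $M_1$ the form $G=G_0+M_1S$ has $D_{ij}G>0$ on that sphere, for all these pairs. Moreover $D_{01}G=H_4\ge0$.

The rows of $\nabla^2G$ have sum zero, so
$$v^T\nabla^2G(x)\,v=\sum_{i<j}D_{ij}G(x)\,(v_i-v_j)^2>0$$
for all nonzero $x,v\in E$.

Now $G$ is the leading form of $g_1=g_0+M_1S$. Hence the polynomials $D_{ij}g_1$ with $\{i,j\}\ne\{0,1\}$, and the least eigenvalue of $\nabla^2g_1$ on $E$, are bounded below for $x\in E$. By invariance they are bounded below on $\mathbf R^{n+1}$. Therefore
$$g=g_0+M_1S+M_2\sum_{\{i,j\}\ne\{0,1\}}(x_i-x_j)^2$$
satisfies (i)–(iii) for a large integer $M_2$.

For given $M_1,M_2$, properties (ii) and (iii) are decidable by Tarski's theorem. So suitable values can be found by enumeration. ∎

**Proposition 3.3**

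For some fixed $n$, no algorithm decides whether a strictly convex submodular polynomial of degree six is integrally convex on $\mathbf Z^n$.

Proof:

Take an instance of (E) and let $n=r+3$. Put
$$y_l=x_{l+3}-x_3,\qquad\alpha=\sum_{j\ge2}(x_0-x_j),\qquad\beta=\sum_{j\ge2}(x_1-x_j),$$
$$Q=\alpha^2-3\alpha\beta+\beta^2,\qquad H=Q^2+\sum_lq_l(y)^2-1 .$$
The polynomial $H$ is invariant, and $H_4$ is a sum of squares.

At $e^0$ and $e^1$ we have $y=0$, so only $Q^2$ contributes to the gradient of $H_4$. At both points $Q=(n-1)^2$ and $\partial_jQ=\alpha+\beta=n-1$ for $j\ge2$. Hence (6) holds.

Let $g$ be given by lemma 3.2, and let $f$ be a positive multiple of $g(0,x_1,\dots,x_n)$ with integer coefficients. By (ii) and (iii), $f$ is submodular and strictly convex. By (D), (i) and (ii), it is integrally convex iff $H\ge0$ on $\mathbf Z^{n+1}$.

If the $q_l$ have no common integer zero, then $H\ge0$ on $\mathbf Z^{n+1}$. If $y^*$ is a common zero, take $x_0=x_1=x_3=0$, $x_{l+3}=y_l^*$ and $x_2=-\sum_ly_l^*$. Then $\alpha=\beta=0$ and $H=-1$. ∎

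**Corollary 3.3.1**

Let $\mathcal C$ be any class of integrally convex functions on $\mathbf Z^n$ which contains the L$^\natural$-convex ones, with $n$ as above. Then membership in $\mathcal C$ is undecidable for polynomials of degree six.

Indeed, a submodular function belongs to $\mathcal C$ iff it is integrally convex. The corollary covers, for example, the global, local and directed versions of discrete midpoint convexity discussed in [14].

## 4. Submodularity without integer convexity

We now turn to minimization. The aim of this section is the following result.

**Proposition 4.1**

Given a polynomial $P$ with integer coefficients, one can construct a polynomial $f$ with integer coefficients, submodular on $\mathbf Z^n$, such that:

(i) $f$ has a global minimum point on $\mathbf Z^n$ iff $P$ has finitely many integer zeros;

(ii) from $P$ and any lower bound for $f$ on $\mathbf Z^n$, one can compute a bound on all integer zeros of $P$.

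The number $n$ and the degree of $f$ are bounded in terms of the degree and the number of variables of $P$.

The idea is to store the unknowns as small digits of one integer $x$ in a large base. The fractional part of a suitable rational power of $x$ then displays a quadratic form in the digits. Requiring this power to be very close to an integer forces the form to vanish, and this requirement can be imposed by a submodular penalty.

We first put the equation $P=0$ into the shape that the digits produce. Given integers $d_1<\dots<d_r$, define
$$c_J(a)=\sum_{(i,j):\ d_i+d_j=J}a_ia_j ,$$
the sum being over ordered pairs.

**Lemma 4.2**

Given $P$, one can construct:

- integers $5\le d_1<\dots<d_r$, all congruent to $1$ modulo $4$, with $3d_1\ge2d_r+5$;
- a set $I\subseteq\{2,\dots,r\}$ and integers $\lambda_i$, $i\in I$;
- a set $\mathcal J$ of numbers of the form $d_i+d_j$.

They have the following properties. The integer solutions of

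(8) $$a_i=\lambda_i\quad(i\in I),\qquad c_J(a)=0\quad(J\in\mathcal J)$$

correspond bijectively to the integer zeros of $P$, by projection onto certain coordinates outside $I$. Every solution satisfies $|a_i|\le a_1$ for $i\notin I$. For a given degree and number of variables of $P$, only the $\lambda_i$ depend on $P$.

Proof:

Introduce an unknown for each monomial of degree at most $\max(1,\deg P)$ in the variables of $P$. The unknown for the monomial $1$ has prescribed value $1$. Introduce a further unknown for the square of each of these, and an unknown $y_1$ for the sum of the squares. The definitions of the unknowns and the equation $P=0$ are then product relations $y_l=y_iy_j$ and homogeneous linear equations.

In each product relation replace the two factors by two new unknowns, tied to $y_i$ and $y_j$ by linear equations. Then add to each linear equation the product of two new unknowns with prescribed value $0$. We obtain unknowns $y_1,\dots,y_k$, some with prescribed values, and equations

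(9) $$y_{p_\nu}y_{q_\nu}+\sum_{l\ne p_\nu,q_\nu}\lambda_{\nu l}\,y_l=0 .$$

The two-element sets $\{p_\nu,q_\nu\}$ are disjoint and do not contain $1$. Each zero of $P$ extends to exactly one solution, and every solution has $|y_l|\le y_1$ for all $l$.

Label $y_l$ with the unit vector $e^l\in\mathbf Z^k$. Label each coefficient $\lambda_{\nu l}$, whether zero or not, with $e^{p_\nu}+e^{q_\nu}-e^l$. All labels are distinct. We determine the ways of writing $e^{p_\mu}+e^{q_\mu}$ as a sum of two labels.

- If both are labels of unknowns, these are $y_{p_\mu}$ and $y_{q_\mu}$.
- If they are the labels of $\lambda_{\nu l}$ and $y_j$, the negative entry must cancel. So $j=l$ and $\nu=\mu$.
- If they are the labels of $\lambda_{\nu l}$ and $\lambda_{\nu'l'}$, cancellation requires $l\in\{p_{\nu'},q_{\nu'}\}$ and $l'\in\{p_\nu,q_\nu\}$. Then $\nu\ne\nu'$, and the sum has one index in each of two different pairs. This is impossible.

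Thus the representations correspond exactly to the terms of equation $\mu$ in (9).

Map a label $\omega$ to the integer $K-4\sum_l5^{k-l}\omega_l$, where $K\equiv1\pmod 4$. The map $\omega\mapsto\sum5^{k-l}\omega_l$ is injective on $\{-2,\dots,2\}^k$, so no new coincidences arise among labels or among sums of two labels. The smallest image is that of $e^1$.

Let $d_1<\dots<d_r$ be the images. For large $K$ they satisfy the required inequalities. Let $a_i$ be the unknown or coefficient placed at $d_i$, so that $a_1=y_1$. Let $I$ index the coefficients and the prescribed unknowns, and let $\lambda_i$ be their values. Let $\mathcal J$ contain, for each $\mu$, the sum $J$ of the images of $e^{p_\mu}$ and $e^{q_\mu}$. Then $c_J(a)$ is twice the left side of equation $\mu$ in (9). ∎

Proof of proposition 4.1:

*Step 1: the construction.* Take the data of lemma 4.2. Put $\delta_i=-1/2$ for $i\in I$. Put $\delta_i=1/2$ and $\lambda_i=0$ for $i\notin I$.

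The integer variables of $f$ are $v$, $\xi_2,\dots,\xi_r$ and $z_J$ for $J\in\mathcal J$. We abbreviate
$$u=d_1d_2\cdots d_r\,v^3,\qquad x_1=u^{d_1}+d_1v,\qquad x_i=d_i\xi_i\quad(i\ge2).$$
For $2\le i\le r$ and $J\in\mathcal J$ consider the following polynomials and exponents:
$$F_i=(x_i-d_i\lambda_i)^{d_{i-1}}-x_{i-1}^{\,d_i},\qquad \ell_i=d_i(d_{i-1}-1)+\delta_i,$$
$$F'_J=z_J^{\,d_r}-x_r^{\,J-3},\qquad \ell'_J=(J-3)(d_r-1)-7/2 .$$

Let $(F,\ell)$ run through all these pairs. Each $2\ell$ is an odd positive integer. Let $L$ be the product of the numbers $2\ell$, so that $L$ is odd and each $L/\ell$ is even. Define

(10) $$f=\sum_{(F,\ell)}F^{L/\ell}-u^L .$$

The numbers $d_i$ and $J-3$ are odd. Hence each $F$ has the form $A(s)-B(t)$, where $s,t$ are two different variables and $A,B$ are nondecreasing polynomials. For even $e\ge2$,
$$\partial_s\partial_tF^{e}=-e(e-1)F^{e-2}A'(s)B'(t)\le0 .$$
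The term $u^L$ depends on $v$ alone. Thus $f$ is submodular.

*Step 2: two expansions.* In what follows $v$ is large and positive. All constants implied by $O(\cdot)$, and all thresholds for $v$, depend only on the data of lemma 4.2. They can be computed from those data, since they come from finitely many uses of Taylor's formula and of (14) below.

For integers $a_1,\dots,a_i$ of size $O(u^{1/2})$ put $\theta_i=\sum_{j\le i}a_ju^{-d_j}=O(u^{1/2-d_1})$. We say that $x_i$ *has digits* $a_1,\dots,a_i$ if $x_i=u^{d_i}(1+d_i\theta_i)$. In particular, $x_1$ has the digit $a_1=v=O(u^{1/3})$. If $x_i$ has digits $a_1,\dots,a_i$, then for fixed $m$

(11) $$x_i^{\,m/d_i}=u^m\Big(1+m\theta_i+\tfrac12m(m-d_i)\theta_i^2+O(|\theta_i|^3)\Big).$$

The inequality $3d_1\ge2d_r+5$ implies $2d_1\ge d_r+5$. So if $x_{i-1}$ has digits $a_1,\dots,a_{i-1}$, then (11) gives

(12) $$x_{i-1}^{\,d_i/d_{i-1}}=U_i+O(u^{-4}),\qquad U_i=u^{d_i}(1+d_i\theta_{i-1}).$$

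Since $d_i$ divides $u$, the number $U_i$ is an integer multiple of $d_i$.

Next suppose that $x_r$ has digits $a=(a_1,\dots,a_r)$, and let $m=J-3$ with $J\in\mathcal J$. Then $m$ is odd and $d_r<m\le2d_r-3$. So $\kappa_J=m(m-d_r)/2$ is a positive integer, and $u^m(1+m\theta_r)$ is an integer. Furthermore
$$u^m\theta_r^2=\sum_{J'}c_{J'}(a)\,u^{J-3-J'},$$
where $J'\equiv J\pmod4$ and $c_{J'}(a)=O(u)$.

The terms with $J'<J$ are integers, and those with $J'>J$ are $O(u^{-6})$. The remainder in (11) contributes $O(u^{m+3/2-3d_1})=O(u^{-6})$. Hence there is an integer $V_J$ such that

(13) $$x_r^{\,(J-3)/d_r}=V_J+\kappa_J\,c_J(a)\,u^{-3}+O(u^{-6}).$$

We also need the following bounds, valid for odd $p$, real $s$ and $t>0$:

(14) $$\tfrac12\,t^{p-1}|s-t|\le|s^p-t^p|\le p\max(|s|,t)^{p-1}|s-t| .$$

The upper bound is the mean value theorem. For the lower bound put $\tau=s/t\ne1$. The quotient $(1-\tau^p)/(1-\tau)$ is at least $1/2$ for $-1\le\tau<0$, and at least $1$ otherwise.

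*Step 3: if $f<0$ at a point with $v$ large, then (8) has a solution with $a_1=v$.* By (10), at such a point $|F|<u^\ell$ for every pair $(F,\ell)$.

Suppose inductively that $x_{i-1}$ has digits $a_1,\dots,a_{i-1}$. Since $x_i$ and $U_i$ are multiples of $d_i$, we can write $x_i=U_i+d_ia_i$ with $a_i\in\mathbf Z$. Apply (14) to $F_i$ with $p=d_{i-1}$ and $t=x_{i-1}^{\,d_i/d_{i-1}}\sim u^{d_i}$. Together with (12), this yields
$$a_i-\lambda_i=O(u^{\delta_i}).$$
So $x_i$ has digits $a_1,\dots,a_i$. If $i\in I$, then $\delta_i<0$ and therefore $a_i=\lambda_i$.

Now apply (14) to $F'_J$ with $p=d_r$. Together with (13), this yields
$$z_J-V_J=\kappa_J\,c_J(a)\,u^{-3}+O(u^{-7/2}).$$
The left side is an integer and the right side is $O(u^{-2})$, so both vanish. Then the integer $c_J(a)$ is $O(u^{-1/2})$, so it vanishes too. Thus $a$ solves (8).

*Step 4: if (8) has a solution with $a_1=v$ large, then $f$ takes a value at most $-u^L/2$.* All $a_i$ are $O(v)=O(u^{1/3})$. Choose $\xi_i$ so that $x_i=U_i+d_ia_i$, and choose $z_J=V_J$. By (12),
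$$x_i-d_i\lambda_i-x_{i-1}^{\,d_i/d_{i-1}}$$
is $O(u^{-4})$ for $i\in I$, and $O(u^{1/3})$ otherwise. By (13), $z_J-x_r^{(J-3)/d_r}=O(u^{-6})$.

The upper bound in (14) now gives $F=O(u^{\ell-1/6})$ for every pair $(F,\ell)$. Hence $f\le-u^L/2$ for large $v$.

*Step 5: conclusion.* Let $v_0\ge1$ be a threshold beyond which steps 3 and 4 apply. On every half-space $v\le v_1$ the function $f$ is bounded below, because $f\ge-u^L$.

If $P$ has finitely many zeros, step 3 shows that $f\ge0$ for all sufficiently large $v$. Then $f$ is bounded below and, being integer-valued, attains its minimum. If $P$ has infinitely many zeros, then $a_1$ is unbounded on the solutions of (8), and step 4 shows that $f$ is unbounded below. This proves (i).

If $f\ge-B$, step 4 shows that every solution has $a_1\le\max(v_0,2B)$. The coordinates of the corresponding zero of $P$ are bounded by $a_1$ in absolute value, which proves (ii).

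Finally, the number of variables and all exponents in (10) are independent of the $\lambda_i$. ∎

**Corollary 4.1.1**

There are fixed $n$ and $d$ such that no algorithm decides whether a submodular polynomial of degree at most $d$ has a global minimum point on $\mathbf Z^n$. No algorithm decides whether such a polynomial is nonnegative on $\mathbf Z^n$.

Proof:

Take an instance of (E), and regard $P=\sum q_l^2$ as a polynomial in $r+1$ variables. It has finitely many zeros iff the $q_l$ have no common zero. Proposition 4.1 gives the first claim.

Suppose that nonnegativity were decidable. Test $f+1,f+2,\dots$ while searching for a common zero of the $q_l$. Exactly one of the two searches ends, so we could decide (E). ∎

**Remark 4.1**

A recent preprint of Cantone and Omodeo on the proof of the singlefold conjecture states the following [3, Corollary 9.1]. For quartic equations in some fixed number of variables, solvability in natural numbers is undecidable even if there is known to be at most one solution.

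Granting this result, *the minimum value of a submodular polynomial of bounded degree on $\mathbf Z^n$ cannot be computed even when it is known to exist*, for a suitable fixed $n$ and degree bound. Indeed, replace each variable of the quartic by a sum of four squares. The resulting $P$ has finitely many integer zeros. By proposition 4.1, the minimum of $f$ exists and would give a bound on those zeros. No other statement in this paper uses [3].

## 5. Integer convexity without boundedness: a polynomial algorithm

We now show that integer convexity rules out the behaviour of section 4. Ordinary convexity is not available: $x^4-x^2$ is integrally convex on $\mathbf Z$ but not convex on $\mathbf R$. As in [13], we look for a direction along which the polynomial is linear. We find it by interpolation at integer points.

For $d\ge2$ and an integer $H\ge1$ put
$$C=2^{(d+1)(n+1)}(4d)^dH,\qquad\Lambda=(ndH)^n,\qquad w=2dn\Lambda C+1,\qquad R(n,d,H)=w^d .$$
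The bit length of $R$ is polynomial in $n$, $d$ and $\log H$. By the *length* of a polynomial we mean the sum of the absolute values of its coefficients.

**Lemma 5.1**

Let $f\in\mathbf Z[x_1,\dots,x_n]$ have degree at most $d$ and length at most $H$, and be integrally convex on $\mathbf Z_+^n$. Let $x\in\mathbf Z^n_+$ satisfy $f(x)\le f(0)$ and $\rho:=\|x\|_\infty\ge R(n,d,H)$. Then there is an integer vector $h\ne0$ with $0\le h\le x$ such that $h^T\nabla f$ is a constant polynomial.

Proof:

*Step 1: bounds on a grid.* For every integer $s\ge1$ we have $|\bar f|\le Hs^d$ on $[0,s]^n$. If $z\in\mathbf Z_+^n$ and $\|z\|_\infty\le s$, then $\mathbf 1=(z+sp)/(s+1)$ for some $p\in[0,2]^n$. The convexity of $\bar f$ gives

(15) $$f(z)\ge(s+1)f(\mathbf 1)-s\bar f(p)\ge-2^{d+1}Hs .$$

Let $y=\lceil x/(2d)\rceil$, so that $y\le x$. Consider $z=ty+wp$ with $(t,p)\in\{0,\dots,d\}^{n+1}$. With $\lambda=t/(2d)\le1/2$, we can write $z=\lambda x+(1-\lambda)p'$ where $p'\in[0,4dw]^n$. Hence
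$$f(z)\le\max\{f(0),\,H(4dw)^d\}\le(4d)^dH\rho .$$
Also $\|z\|_\infty\le3d\rho$, so (15) gives $f(z)\ge-6d\,2^dH\rho\ge-(4d)^dH\rho$.

*Step 2: interpolation.* Expand the polynomial $g(t,p)=f(ty+wp)$ by Newton's formula on this grid. A difference of total order $j$ is at most $2^j(4d)^dH\rho$ in absolute value, and each binomial polynomial $\binom tj$ has length $1$. Therefore every coefficient of $g$ is at most $C\rho$ in absolute value.

Let $A$ be the matrix which sends $v\in\mathbf R^n$ to the list of nonconstant coefficients of $v^T\nabla f$. Its entries are integers of absolute value at most $dH$. For $\alpha\ne0$, the coefficient of $tp^\alpha$ in $g$ is $w^{|\alpha|}(Ay)_\alpha$. Thus

(16) $$\|Ay\|_\infty\le C\rho/w .$$

*Step 3: an exact direction.* Consider the cone of vectors $v\ge0$ such that $(Av)_\alpha\ge0$ when $(Ay)_\alpha\ge0$, and $(Av)_\alpha\le0$ otherwise. It is pointed and contains $y$. By Cramer's rule its extreme rays have integer generators with entries at most $\Lambda$.

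By Carathéodory's theorem $y=\sum\mu_jh^j$, with $\mu_j\ge0$ and at most $n$ such generators $h^j$. Since $\|y\|_\infty\ge\rho/(2d)$, some term $\mu h$ has $\mu\ge\rho/(2dn\Lambda)\ge1$. In particular $h\le y\le x$.

There is no cancellation in the sum $Ay=\sum\mu_jAh^j$. If $Ah\ne0$, we would therefore have $\|Ay\|_\infty\ge\mu$. Then (16) would give $w\le2dn\Lambda C$, a contradiction. So $Ah=0$. ∎

**Proposition 5.2**

Let $X$ be a discrete rectangle whose finite bounds are at most the integer $\beta\ge1$ in absolute value. Let $f\in\mathbf Z[x_1,\dots,x_n]$ have degree at most $d$ and length at most $H$, and be integrally convex on $X$. Put $R^*=\beta+R(n,d,H(\beta+1)^d)$.

(i) If $f$ is bounded below on $X$, it has a global minimum point $x^*$ with $\|x^*\|_\infty\le R^*$.

(ii) There is an algorithm which finds a global minimum point or reports that $f$ is unbounded below.

(iii) If $f$ is also submodular on $X$, this can be done in time polynomial in $d$ and the input size.

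Proof:

(i) Since $f$ is integer-valued, it has global minimum points. Choose one, $x^*$, with least $\ell_1$-norm. Let $I=\{i:|x_i^*|>\beta\}$, which we may assume nonempty. Obtain $x^0$ from $x^*$ by replacing $x_i^*$ with $\beta\operatorname{sgn}x_i^*$ for $i\in I$. The points
$$x(y)=x^0+\sum_{i\in I}\operatorname{sgn}(x_i^*)\,y_i\,e^i,\qquad y\in\mathbf Z_+^I,$$
all lie in $X$, and $x^*=x(y^*)$ for some $y^*$. The polynomial $g(y)=f(x(y))$ is integrally convex on $\mathbf Z_+^I$, has length at most $H(\beta+1)^d$, and satisfies $g(y^*)\le g(0)$.

If $\|x^*\|_\infty>R^*$, lemma 5.1 gives an integer vector $h\ne0$ with $0\le h\le y^*$ and a constant $c$ such that $g(y+th)=g(y)+ct$ identically. If $c<0$, then $f$ is unbounded below. If $c\ge0$, then $x(y^*-h)$ is a global minimum point of smaller $\ell_1$-norm. Both cases are contradictions.

(ii), (iii) Minimize $f$ over $X\cap[-R^*,R^*]^n$ and over $X\cap[-R^*-1,R^*+1]^n$. If the two values differ, $f$ is unbounded below by (i). If they agree, a minimum point of the first problem is a local minimum point over $X$, hence a global one by (B).

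Both problems are finite. Their bounds and function values have polynomial bit length. So in the submodular case (C) solves them in polynomial time. ∎

## 6. Concluding remarks

The two quadratic results of [4] behave differently in higher degree. The minimization theorem extends to all polynomials. If its assumption of integer convexity is dropped, the problem becomes unsolvable. The finite recognition test does not extend even to quartics, and from degree six on the hypotheses of the minimization theorem cannot be verified by any algorithm.

The degrees four and six are exact for $X=\mathbf Z^n$. We have not determined the corresponding degrees for other unbounded rectangles, where lemma 2.1 need not apply. Nor have we tried to reduce the numbers of variables, or the very large degree in corollary 4.1.1. The least degree at which submodular minimization over $\mathbf Z^n$ becomes unsolvable remains open.
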